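\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}

\title{\LARGE The Exact Data Rate for Quantized Average Consensus of General Linear Multi-agent Systems under Denial-of-Service Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for average consensus of identical stabilizable linear agents under data rate constraints and Denial-of-Service (DoS) attacks. The agents start in a known bounded set and broadcast finite-valued symbols, with acknowledgments, over a known strongly connected graph. The attacker may jam links individually and move among the agents, subject to a known budget. The condition compares the topological entropy $h$ of the agent dynamics with the worst-case value of a linear program. For $b$ bits per transmission and the usual DoS level $\alpha=1/T+\Delta/\tau_D<1$, it reads $(1-\alpha)b>\chi h$, where $\chi\in[1,2)$ is an explicit constant of the graph. In that model the condition is always sufficient, and it is necessary once the offsets in the DoS frequency and duration bounds exceed explicit values. We also find the attainable convergence rates and, for fixed attack levels, the threshold for leader-follower consensus. The results are asymptotic, and the protocol may have a long decoding delay.
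\end{abstract}

\section{Introduction}
Multi-agent systems increasingly coordinate over digital wireless networks. Such a network carries only finitely many bits per transmission, and it is exposed to cyber attacks. Under Denial-of-Service (DoS), an adversary decides which transmissions are lost. When the agents are unstable, their disagreement grows while they wait for data, so the two limitations must be studied together.

For a single plant the picture is clear. The data rate needed for stabilization is determined by the unstable eigenvalues \cite{TM,NE}. De Persis and Tesi \cite{DT} described DoS by its average \emph{frequency} and \emph{duration}, which with sampling period $\Delta$ give the attack level $\alpha=1/T+\Delta/\tau_D$. The trade-off between this level and the data rate was obtained in \cite{FC}. For multi-agent systems without attacks, consensus at finite data rates was established for integrators in \cite{LFXZ} and for general linear agents in \cite{YX}.

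Feng and Ishii \cite{FI} combined the two constraints for general linear agents $(A,B)$. Their main theorem concerns an undirected graph and a gain $K$ that makes $A-\lambda BK$ stable for every nonzero Laplacian eigenvalue $\lambda$. It guarantees consensus if
\begin{equation}\label{old}
\alpha<\frac{-\ln\gamma_1}{\ln\gamma_2-\ln\gamma_1},
\end{equation}
where $\gamma_1$ and $\gamma_2$ are zooming-in and zooming-out factors, and if the number of quantization levels exceeds a bound that grows with the number of agents. Later, \cite{FRIX} brought the lower bound on the zooming-out factor down to the spectral radius of $A$, and further for scalar agents. In \cite{RFLX}, three levels are shown to suffice under any bounded run of losses, for strict-feedback agents whose dynamics are cancelled by local feedback. Asynchronous attacks on the links are treated in \cite{LL}, and tracking of a leader in \cite{FB}. These works give sufficient conditions for particular controllers. To our knowledge, the best possible trade-off for unstable agents has not been determined.

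This paper determines it for average consensus, which is the form of consensus that the controller of \cite{FI} produces. The contributions are as follows.
\begin{itemize}
\item In the model of \cite{FI}, with $b$ bits per transmission, we replace both (\ref{old}) and the bound on the number of levels by
\begin{equation}\label{new}
\alpha<1-\frac{\chi(\mathcal G)}{b}\sum_{|\lambda_p(A)|>1}\log_2|\lambda_p(A)|,
\end{equation}
where $1\le\chi(\mathcal G)<2$. The graph need only be strongly connected, and $(A,B)$ need only be stabilizable. Thus every level $\alpha<1$ is tolerated at a data rate that does not depend on the number of agents.
\item We show that (\ref{new}) cannot be improved. If it fails, even with equality, and the offsets in the DoS bounds are not too small, then one fixed attack defeats every protocol from almost every initial state.
\item We obtain the exact condition against a stronger attacker, who jams links individually and keeps redistributing a budget among the agents. The same theorem gives the attainable convergence rates.
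\end{itemize}
In the example of \cite{FI}, the level $0.1048$ is certified with $56$ bits per transmission. By (\ref{new}), one bit suffices for the level $0.674$.

Our controller differs from that of \cite{FI}, and it draws on several known techniques. Each agent quantizes its free response with the block zooming quantizer of the data rate theorem \cite{TM,NE}, and the network adds up the quantizer outputs exactly. Sums are collected at several roots and then distributed, as is common for the All-Reduce operation. For point-to-point links, \cite{ZS} bounds the rate of that operation from both sides and leaves a gap. We distribute the sums by random linear network coding \cite{ACLY,Ho}, in the form of cooperative data exchange \cite{CW}. Losses are corrected by list decoding with feedback \cite{Ah}.

Two difficulties remain. First, the best choice of roots depends on where the attacker is, and the attacker may move as soon as the choice is made. We let the choice follow the attack with a lag and prove that the backlog stays bounded, using the nearest-to-source priority rule of adversarial queueing theory \cite{AQ}. Second, the cut-set argument for necessity gives only $\chi\ge1$. We obtain the exact constant by measuring how much information about the sum each agent is the first to reveal. This uses the division of a transcript's entropy among its speakers \cite{CN}, and conditioning on the set where the protocol succeeds, as in \cite{TW}.

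Section II describes the agents and the attacks. Section III contains the controller and the main theorem, and Section IV treats leader-follower consensus briefly. Section V gives a numerical example and Section VI concludes. The longer proofs of lemmas are in the Appendix.

\textbf{Notation.} Logarithms are to base $2$. We write $\|\cdot\|$ for the $\infty$-norm and its induced norm, $\rho(\cdot)$ for the spectral radius, and $\one$ for the all-ones vector. For a vector $c$ and an index set $U$, $c(U)=\sum_{i\in U}c_i$. Inequalities between vectors are entrywise. Shannon entropy and mutual information are denoted by $H$ and $I$.

\section{Framework: agents, protocols and DoS}
\subsection{Communication graph}
The agents form a directed graph $\mathcal G=(\V,\mathcal E)$ with $\V=\{1,\dots,N\}$ and $N\ge2$. A link $(i,j)\in\mathcal E$ means that $j$ hears $i$. Except in Section IV, $\mathcal G$ is strongly connected. Connected undirected graphs are a special case. For $\emptyset\ne U\subsetneq\V$, let
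\[
\partial U=\{i\notin U:(i,j)\in\mathcal E\text{ for some }j\in U\},\qquad U^\circ=\V\setminus(U\cup\partial U).
\]
So $U$ hears the agents of $\partial U\ne\emptyset$ and does not hear those of $U^\circ$.

\subsection{System description}
We write $k$ for the sampling instant $k\Delta$. The agents obey
\begin{equation}\label{sys}
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i(k)\in\mathbb R^n,\qquad\|x_i(0)\|\le C_{x_0},
\end{equation}
where $C_{x_0}>0$ is known. At each time $k\ge1$, agent $i$ broadcasts one symbol from a finite alphabet $\mathcal Y_i$, the same on all its outgoing links. Its data rate is $b_i=\log|\mathcal Y_i|\ge1$. On each link the symbol either arrives at once or is lost. As in \cite{FI}, the receiver notices a loss, and the sender learns the outcome from an acknowledgment that carries no other information.

A \emph{protocol} is a family of Borel maps of the following form. The symbol of agent $i$ at time $k$ is a function of $x_i(0),\dots,x_i(k)$ and of the symbols and acknowledgments it received before time $k$. The input $u_i(k)$ may also use those received at time $k$. The maps may depend on $k$ and on all the problem data, including $\mathcal G$.

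Let $\bar x=\frac1N\sum_ix_i$ and $0<\gamma\le1$. The objective is \emph{average consensus with rate $\gamma$}:
\begin{equation}\label{obj}
\lim_{k\to\infty}\gamma^{-k}\|x_i(k)-A^k\bar x(0)\|=0,\qquad i\in\V.
\end{equation}
For $\gamma=1$ we simply speak of average consensus. The controller of \cite{FI} is a protocol with $b_i=n\log(2R+1)$, where $2R+1$ is its number of levels. It satisfies $\sum_iu_i(k)=0$, so its conclusion $x_i-\bar x\to0$ is exactly (\ref{obj}) with $\gamma=1$. Some requirement on the common trajectory is indispensable, since otherwise every agent could steer itself to the origin without communicating.

\subsection{Time-constrained DoS}
An \emph{attack} specifies which links fail at each time $k\ge1$. The designer knows a nonempty compact set $\mathcal A\subset[0,1)^N$ and a constant $\beta\ge1$ with the following property.

\begin{assumption}[DoS budget]\label{ass}
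For every window of $m$ consecutive transmission instants there is $a\in\mathcal A$ such that each link $(i,j)$ fails at most $a_im+\beta$ times in the window.
\end{assumption}

The vector $a$ may change from window to window. For example, $\mathcal A=\{a\ge0:\sum_ia_i\le\alpha\}$ describes a mobile jammer that divides its time among the agents as it likes. Our guarantees hold for every attack satisfying the assumption, so the attacker may know the protocol and all the states.

In the model of \cite{DT,FI}, a \emph{DoS signal} is a sequence of intervals $\{t_q\}\cup[t_q,t_q+\tau_q)$, $q\ge0$, with $t_0\ge\Delta$, during which transmissions fail. Let $n_D(t,t')$ be the number of the $t_q$ in $[t,t']$, and let $\Xi(t,t')$ be the part of $[t,t']$ covered by the intervals. The frequency and duration bounds are
\begin{equation}\label{fd}
n_D(t,t')\le\eta+\frac{t'-t}{\tau_D},\qquad|\Xi(t,t')|\le\kappa+\frac{t'-t}{T},\qquad0<t\le t',
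\end{equation}
with $\eta,\kappa\ge0$, $\tau_D>0$ and $T>1$. In \cite{FI}, one signal acts on all links. The next lemma connects the two descriptions.

\begin{lemma}\label{Ldos}
Suppose $\alpha=1/T+\Delta/\tau_D<1$.
\begin{itemize}
\item[\textbf{i)}] If each link is subject to its own signal satisfying (\ref{fd}), then Assumption \ref{ass} holds with $\mathcal A=\{\alpha\one\}$ and $\beta=\kappa/\Delta+\eta+1$.
\item[\textbf{ii)}] If $\eta\ge3$ and $\kappa\ge4\tau_D/T+2\Delta$, then some signal satisfying (\ref{fd}) leaves at most $(1-\alpha)k+O(1)$ of the first $k$ transmissions successful.
\end{itemize}
\end{lemma}

\section{Leaderless quantized consensus under DoS}
The result compares two quantities. The first describes the agents. With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $A$, let
\[
h(\gamma)=\sum_{p=1}^n\log\max\{1,|\lambda_p|/\gamma\}.
\]
The second describes the network. For $c\in\mathbb R^N_{\ge0}$, let $\Phi(c)$ be the value of the linear program
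\begin{equation}\label{lp}
\max_{w\in\mathbb R^N_{\ge0}}w(\V)\quad\text{subject to}\quad|\partial U|\,w(\V)+w(U^\circ)\le c(\partial U)\quad\text{for all }\emptyset\ne U\subsetneq\V.
\end{equation}
In the protocol, $w_j$ will be the number of digits of a sum that are collected at agent $j$.

The constraints are linear in $(w,c)$, so $\Phi$ is nondecreasing, positively homogeneous and concave. It is positive and continuous on $\mathbb R^N_{>0}$. Taking $U=\V\setminus\{i\}$ gives
\begin{equation}\label{minc}
\Phi(c)\le\min_ic_i.
\end{equation}
The rates that survive an attack of level $a$, and the worst resulting value, are
\[
b^a=\big((1-a_i)b_i\big)_{i\in\V},\qquad\Phi^*=\min_{a\in\mathcal A}\Phi(b^a)>0.
\]
By concavity, $\Phi(b^a)\ge\Phi^*$ also holds on the convex hull of $\mathcal A$.

\subsection{Control architecture}
We use coordinates in which $A$ is in real Jordan form, enlarging $C_{x_0}$ if needed. Fix $K$ and $\mu\le1$ with $\rho(A-BK)<\mu$, and a period $P\in\mathbb Z_{\ge1}$. Agent $i$ computes its forced and free responses
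\[
f_i(k+1)=Af_i(k)+Bu_i(k),\quad f_i(0)=0,\qquad z_i(k)=x_i(k)-f_i(k).
\]
Then $z_i(k+1)=Az_i(k)$, whatever the inputs and the attack.

Let $R_p$ be half the sum of the absolute values in row $p$ of $(A/\mu)^P$, rounded up. The quantizer $Q$ maps the $p$th entry of its argument to a nearest point of $\{-R_p,\dots,R_p\}$. It is free of overflow if each such entry is at most $R_p+1/2$ in absolute value, and its error is then at most $1/2$. With $\theta(\ell)=2C_{x_0}\mu^{\ell P}$ and $\hat z_i(0)=0$, agent $i$ computes at time $\ell P$, for $\ell\ge1$,
\begin{equation}\label{enc}
q_i(\ell)=Q\left(\frac{z_i(\ell P)-A^P\hat z_i(\ell-1)}{\theta(\ell)}\right),\qquad\hat z_i(\ell)=A^P\hat z_i(\ell-1)+\theta(\ell)q_i(\ell).
\end{equation}
The scaling never zooms out.

The network will deliver $\sum_jq_j(\ell)$ with a fixed delay of $D$ periods. At time $k$, with $\ell=\max\{0,\lfloor k/P\rfloor-D\}$, agent $i$ applies
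\begin{equation}\label{ctrl}
u_i(k)=K\Big(A^{k-\ell P}\frac1N\sum_j\hat z_j(\ell)-\hat x_i(k)\Big),\qquad\hat x_i(k)=f_i(k)+A^{k-\ell P}\hat z_i(\ell).
\end{equation}

\begin{lemma}\label{Lctrl}
The quantizer in (\ref{enc}) never overflows. Suppose every agent knows $\sum_jq_j(\ell)$ at time $(\ell+D)P$, for all $\ell\ge1$. Then (\ref{ctrl}) can be implemented, $\sum_iu_i(k)=0$ for all $k$, and $\|x_i(k)-A^k\bar x(0)\|\le c_0\mu^k$. The constant $c_0$ does not depend on the initial states or the attack.
\end{lemma}

\emph{Proof.} We claim that $\|z_i(\ell P)-\hat z_i(\ell)\|\le\theta(\ell)/2$. This holds for $\ell=0$. If it holds for $\ell-1$, the argument of $Q$ is $(A/\mu)^P$ times a vector of norm at most $1/2$. Its $p$th entry is therefore at most $R_p$ in absolute value. This excludes overflow and gives the claim for $\ell$.

The recursion for $\hat z_j$ is linear, so the sums of the $q_j$ determine the sums of the $\hat z_j$ needed in (\ref{ctrl}). Summing (\ref{ctrl}) over $i$ gives $\sum_iu_i=-K\sum_if_i$. By induction, both sums vanish for all $k$. Hence $\bar x(k)=A^k\bar x(0)$, and $u_i=K(\frac1N\sum_j\hat x_j-\hat x_i)$.

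Since $0\le k-\ell P<(D+1)P$, the error $e_i(k)=x_i(k)-\hat x_i(k)=A^{k-\ell P}(z_i(\ell P)-\hat z_i(\ell))$ is $O(\mu^k)$ uniformly. Let $\bar e$ be the average of the $e_i$. Then $\delta_i=x_i-\bar x$ satisfies
\[
\delta_i(k+1)=(A-BK)\delta_i(k)+BK(e_i(k)-\bar e(k)),
\]
and the bound follows from $\rho(A-BK)<\mu$. \qedp

\subsection{Computation of sums under DoS}
We now build the part of the protocol that delivers the sums. \emph{Frame} $\ell\ge0$ consists of the instants $\ell P+1,\dots,(\ell+1)P$. The first lemma turns each frame into a lossless broadcast, whose size becomes known only at the end of the frame.

\begin{lemma}\label{Llink}
Let $0<\epsilon<1$ and $P=g^3$, where $g$ is a sufficiently large integer. There is a transmission rule with the following property under Assumption \ref{ass}. Suppose each agent starts a frame with an infinite bit string. At the end of the frame there are integers $\sigma_i\le b_iP$, known to all agents, such that every agent hearing $i$ knows the first $\sigma_i$ bits of the string of $i$. Moreover,
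\begin{equation}\label{sig}
\sigma-\one\ge(1-\epsilon)P\,b^{\bar a}\quad\text{for some $\bar a$ in the convex hull of }\mathcal A.
\end{equation}
\end{lemma}

The second lemma concerns a network without losses. A \emph{scheme} is a finite sequence of broadcasts whose speakers and alphabets are fixed in advance. Each broadcast is a function of the speaker's input and of what it has heard so far. Each agent's output is a function of its input and of everything it has heard. If the scheme is divided into \emph{rounds}, a broadcast may use only what was heard in earlier rounds.

\begin{lemma}\label{Lsum}
For every $\epsilon>0$ there are integers $\bar r$ and $m_0$ with the following property. If $m\ge m_0$ is an integer and $\Phi(c)\ge(1+\epsilon)m$, then some scheme with $\bar r$ rounds lets every agent output the sum of $N$ integers in $[0,2^m)$, one held by each agent. All its messages are bit strings, and agent $i$ broadcasts at most $c_i$ bits in total.
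\end{lemma}

The scheme depends on $c$, while the rates of a frame are not known beforehand. We therefore choose the scheme for each new sum to fit the rates of the \emph{previous} frame, and let the messages wait in queues. The third lemma says that this costs only a bounded delay.

\begin{lemma}\label{Lqueue}
Let $0<s<\Phi^*$ and $P=g^3$, where $g$ is a sufficiently large integer. There are a constant $D$ and a transmission rule with the following property under Assumption \ref{ass}. If each agent obtains an integer in $[0,2^{\lfloor sP\rfloor})$ at each time $\ell P$, $\ell\ge1$, then every agent knows the sum of these $N$ integers at time $(\ell+D)P$.
\end{lemma}

\subsection{Exact condition for leaderless consensus}
For necessity we need a converse to Lemma \ref{Lsum}. It must apply to schemes that succeed only on a small fraction of the inputs.

\begin{lemma}\label{Lconv}
Let $\mathcal X$ be a finite subset of an abelian group, $L=\log|\mathcal X|$, and $E\subseteq\mathcal X^N$ a nonempty set with $|E|\ge2^{-\xi}|\mathcal X|^N$. Consider a scheme in which the broadcasts of agent $i$ jointly take at most $2^{c_i}$ values. If every agent outputs $\sum_jX_j$ whenever the inputs $(X_1,\dots,X_N)$ lie in $E$, then
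\[
\Phi(c+N\xi\one)\ge L-N\xi.
\]
\end{lemma}

We can now state the main result. For $\gamma=1$, its hypothesis on $(A,B)$ is stabilizability.

\begin{theorem}\label{T1}
Consider the agents (\ref{sys}) on a strongly connected graph, with the acknowledged broadcasts of Section II-B. Let $0<\gamma\le1$, and suppose that $\rho(A-BK)<\gamma$ for some $K$. A protocol achieving (\ref{obj}) for all admissible initial states and all attacks satisfying Assumption \ref{ass} exists if and only if
\begin{equation}\label{main}
\min_{a\in\mathcal A}\Phi(b^a)>h(\gamma).
\end{equation}
More precisely, the following hold.
\begin{itemize}
\item[\textbf{i)}] Under (\ref{main}), there is a protocol whose quantizers never overflow, whose inputs satisfy $\sum_iu_i(k)=0$, and for which $\|x_i(k)-A^k\bar x(0)\|\le c_0\mu^k$. Here $c_0$ and $\mu<\gamma$ do not depend on the initial states or the attack.
\item[\textbf{ii)}] If (\ref{main}) fails, there is one attack satisfying Assumption \ref{ass} under which, for every protocol, the initial states satisfying (\ref{obj}) form a set of Lebesgue measure zero.
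\end{itemize}
\end{theorem}

\emph{Proof.} \textbf{i)} Since $h$ is continuous, we can choose $\mu$ and $s$ with $\rho(A-BK)<\mu<\gamma$ and $h(\mu)<s<\Phi^*$. Number the eigenvalues so that row $p$ of $A$ lies in a Jordan block of $\lambda_p$. Then $R_p=O(P^n\max\{1,|\lambda_p|/\mu\}^P)$, and for large $P$
\begin{equation}\label{bits}
\sum_p\log(2NR_p+1)\le Ph(\mu)+O(\log P)\le\lfloor sP\rfloor.
\end{equation}
Agent $i$ represents $q_i(\ell)$, with entries $q_{ip}(\ell)$, by the integer
\[
\sum_{p=1}^n\big(q_{ip}(\ell)+R_p\big)\prod_{p'<p}(2NR_{p'}+1)\in[0,2^{\lfloor sP\rfloor}).
\]
No carry occurs when $N$ such integers are added, so their sum determines $\sum_jq_j(\ell)$. Lemma \ref{Lqueue} delivers it at time $(\ell+D)P$, and Lemma \ref{Lctrl} gives the assertion.

\textbf{ii)} Choose $a\in\mathcal A$ with $\Phi(b^a)\le h(\gamma)$.

\emph{a) The attack.} Block all links leaving $i$ at those times $k$ for which $\lfloor a_ik\rfloor>\lfloor a_i(k-1)\rfloor$. This satisfies Assumption \ref{ass} because $\beta\ge1$. We use only the following property:
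\begin{equation}\label{reg}
\text{the links leaving $i$ fail together, and they work at most $(1-a_i)k+O(1)$ times up to time $k$.}
\end{equation}
Once the attack is fixed, the acknowledgments do not depend on the initial states. The successful broadcasts of a protocol up to time $k$ then form a scheme with inputs $x_i(0)$ and $c=kb^a+O(1)$, and agent $i$ can output any function of $x_i(k)$.

\emph{b) Reduction to integer sums.} Since $h(\gamma)\ge\Phi(b^a)>0$, we can write $A=\operatorname{diag}(A_u,A_s)$, where $A_u$ has size $d\ge1$ and contains exactly the eigenvalues of modulus greater than $\gamma$. Let $x_i^u$ be the corresponding part of $x_i$.

Suppose (\ref{obj}) holds on a set of positive measure. By Fubini's theorem, we can fix the other coordinates of the initial states so that (\ref{obj}) holds for $(x_i^u(0))_{i\in\V}$ in a set $\Omega\subseteq[-\varrho,\varrho]^{dN}$ of measure $2v>0$, for some $\varrho>0$. Fix $\varepsilon>0$, and let $\Omega_k$ be the part of $\Omega$ on which
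\begin{equation}\label{close}
\|x_i^u(k)-A_u^k\bar x^u(0)\|<\varepsilon\gamma^k\quad\text{for all }i.
\end{equation}
Take $k$ so large that $\Omega_k$ has measure at least $v$ and that $\Gamma=2N\varepsilon\gamma^kA_u^{-k}$ has norm at most $1$.

Write $x_i^u(0)=\Gamma(X_i+\phi_i)$ with $X_i\in\mathbb Z^d$ and $\phi_i\in[0,1)^d$. Let $\mathcal X$ be the set of $X\in\mathbb Z^d$ whose cell $\Gamma(X+[0,1)^d)$ meets $[-\varrho,\varrho]^d$. Comparing volumes gives
\begin{equation}\label{vol}
(2\varrho)^d\le|\mathcal X|\,|\det\Gamma|\le(2\varrho+2)^d.
\end{equation}
For $\phi=(\phi_i)_i$, let $E_\phi\subseteq\mathcal X^N$ consist of those $(X_i)_i$ that give a point of $\Omega_k$. The measure of $\Omega_k$ is $|\det\Gamma|^N\int|E_\phi|\,d\phi$. Hence some $\phi$ satisfies $|E_\phi|\ge2^{-\xi}|\mathcal X|^N$, where $2^{-\xi}=v(2\varrho+2)^{-dN}$ depends on neither $\varepsilon$ nor $k$.

Fix this $\phi$. We have $A_u^k\bar x^u(0)=2\varepsilon\gamma^k\sum_j(X_j+\phi_j)$. By (\ref{close}), on $E_\phi$ every agent obtains $\sum_jX_j$ by rounding $x_i^u(k)/(2\varepsilon\gamma^k)-\sum_j\phi_j$.

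\emph{c) The contradiction.} By (\ref{vol}), $L=\log|\mathcal X|\ge kh(\gamma)+d\log\frac{\varrho}{N\varepsilon}$. All entries of $b^a$ are positive, so $c+N\xi\one\le(k+k_0)b^a$ with $k_0$ independent of $\varepsilon$ and $k$. Lemma \ref{Lconv} now yields
\[
(k+k_0)h(\gamma)\ge(k+k_0)\Phi(b^a)\ge kh(\gamma)+d\log\frac{\varrho}{N\varepsilon}-N\xi.
\]
The terms in $k$ cancel, and the remaining inequality is false for small $\varepsilon$. \qedp

We next specialize to equal data rates and the attacks (\ref{fd}). By (\ref{lp}),
\begin{equation}\label{chi}
\chi(\mathcal G):=\frac1{\Phi(\one)}=1+\min_{w\ge0,\ w(\V)=1}\ \max_{\emptyset\ne U\subsetneq\V}\frac{w(U^\circ)}{|\partial U|}.
\end{equation}

\begin{corollary}\label{C1}
Let $\mathcal G$ be strongly connected, $(A,B)$ stabilizable, $b_i=b$ for all $i$, and $1/T+\Delta/\tau_D<1$. If
\begin{equation}\label{cor}
\frac1T+\frac\Delta{\tau_D}<1-\frac{\chi(\mathcal G)\,h(1)}b,
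\end{equation}
then for any given $\eta$ and $\kappa$ some protocol achieves average consensus exponentially fast, without overflow, under all DoS signals satisfying (\ref{fd}). Each link may have its own signal. If (\ref{cor}) fails, $\eta\ge3$ and $\kappa\ge4\tau_D/T+2\Delta$, then one signal satisfying (\ref{fd}), acting on all links, prevents average consensus for every protocol and almost every initial state.
\end{corollary}

\emph{Proof.} We have $\Phi(b^{\alpha\one})=(1-\alpha)b/\chi(\mathcal G)$. Sufficiency follows from Lemma \ref{Ldos} i) and Theorem \ref{T1} i). The signal of Lemma \ref{Ldos} ii) satisfies (\ref{reg}) with $a=\alpha\one$, so the proof of Theorem \ref{T1} ii) applies to it. \qedp

\begin{remark}
The graph affects the required data rate by a factor of less than two. Indeed, uniform weights in (\ref{chi}) give $\chi\le2-2/N$. Equality holds for the directed cycle, as one sees by averaging over the sets $U=\{i\}$. At the other extreme, $\chi=1$ exactly when some agent is heard by all the others. Such an agent lies in no $U^\circ$ and can take all the weight. Conversely, if $\chi=1$, an agent with positive optimal weight lies in no $\{i\}^\circ$.
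\end{remark}

Against a sufficiently active mobile jammer, the graph drops out of the condition.

\begin{corollary}\label{C2}
In Theorem \ref{T1}, let $b_i=b$ and $\mathcal A=\{a\ge0:\sum_ia_i\le\alpha\}$ with $1/2\le\alpha<1$. Then (\ref{main}) is equivalent to $(1-\alpha)b>h(\gamma)$.
\end{corollary}

\emph{Proof.} By concavity and monotonicity, the minimum is attained when the whole budget is spent on one agent $j$. The rates $c=b^a$ are then $c_j=s:=(1-\alpha)b$ and $c_i=b\ge2s$ for $i\ne j$. Put $w_j=s$ and $w_i=0$ otherwise. If $j\in U^\circ$, the left side of the constraint in (\ref{lp}) is $(|\partial U|+1)s\le2s|\partial U|\le c(\partial U)$. Otherwise it is $|\partial U|s\le c(\partial U)$. Hence $\Phi(c)\ge s$, and (\ref{minc}) gives equality. \qedp

\begin{remark}
Here the sum is collected at the agent under attack, and in general no fixed $w$ attains the value $s$ for all positions of the jammer. On a directed cycle with $N\ge3$, an attack on $j$ forces $w$ to be supported on $\{j,j+1\}$, by the constraint for $U=\{j+1\}$. These sets have no common element. This is why the protocol of Lemma \ref{Lqueue} adapts.
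\end{remark}

\begin{remark}
The controller reads the state only at the times $\ell P$, $\ell\ge1$. It therefore also works with an observable output, from which the state can be reconstructed once $P\ge n$. It also tolerates additive disturbances in (\ref{sys}) with a known bound $\bar v$. Assume (\ref{main}) with $\gamma=1$, and take $\mu=1$ and a constant scale $\theta\ge2\max\{C_{x_0},\bar v\sum_{j<P}\|A^j\|\}$. The disturbance changes each entry of the quantizer's argument by at most $1/2$, so there is no overflow. As in the proof of Lemma \ref{Lctrl}, the errors $e_i$ and hence $x_i-\bar x$ stay bounded.
\end{remark}

\begin{remark}
The optimal rate has a price. The protocol uses the whole graph at the design stage, and its codes are shown to exist by random selection. Our bounds on $P$ and $D$, and hence on the transient constant $c_0$, are very large. The controllers of \cite{FI,FRIX} are much simpler, and we do not claim better transients.
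\end{remark}

\section{Leader-follower consensus under DoS}
Add a leader $0$ with $x_0(k+1)=Ax_0(k)$, $\|x_0(0)\|\le C_{x_0}$ and rate $b_0\ge1$. In this section the graph on $\{0\}\cup\V$ need only contain a path from the leader to each follower, and $\partial U$ may contain $0$. We restrict attention to fixed attack levels, $\mathcal A=\{a\}$ with $a\in[0,1)^{N+1}$. The objective is
\begin{equation}\label{lf}
\lim_{k\to\infty}\gamma^{-k}\|x_i(k)-x_0(k)\|=0,\qquad i\in\V.
\end{equation}

\begin{theorem}\label{T2}
In this setting, let $0<\gamma\le1$ and $\rho(A-BK)<\gamma$ for some $K$. A protocol achieving (\ref{lf}) for all admissible initial states and all attacks satisfying Assumption \ref{ass} exists if and only if
\[
\Psi:=\min_{\emptyset\ne U\subseteq\V}b^a(\partial U)>h(\gamma).
\]
\end{theorem}

\emph{Proof.} Suppose $\Psi>h(\gamma)$. Choose $\mu\in(\rho(A-BK),\gamma)$, numbers $s$ and $\epsilon\in(0,1)$, and an integer $J>N+1$ with
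\[
h(\mu)<s<(1-(N+1)/J)(1-\epsilon)\Psi.
\]
The leader runs (\ref{enc}) with $z_0=x_0$. By (\ref{bits}), $q_0(\ell)$ fits into $\lfloor sP\rfloor$ bits.

The proof of Lemma \ref{Llink} uses strong connectivity only to announce $\sigma$, which is not needed here. Thus agent $i$ can deliver $J$ messages of $d_i=\lfloor(1-\epsilon)Pb_i^a/J\rfloor$ bits in each frame. For large $P$, Lemma \ref{Ldis} in the Appendix gives a scheme with $J$ rounds and these message lengths that conveys $q_0(\ell)$ to all followers. Run its round $r$ in frame $\ell+r-1$. With $\ell=\max\{0,\lfloor k/P\rfloor-J\}$, set $u_i(k)=K(A^{k-\ell P}\hat z_0(\ell)-x_i(k))$. Then $x_i-x_0$ evolves with the matrix $A-BK$ and an input of size $O(\mu^k)$, which gives (\ref{lf}).

Suppose $b^a(\partial U)\le h(\gamma)$ for some $U$, so that $h(\gamma)>0$. Use the attack and the notation from the proof of Theorem \ref{T1} ii). Fix $j\in U$ and all initial data except $x_0^u(0)$. The state $x_j(k)$ is determined by the successful broadcasts of $\partial U$, so it takes at most $2^{kh(\gamma)+O(1)}$ values. Each value is within $\varepsilon\gamma^k$ of $x_0(k)$ only for a set of $x_0^u(0)$ of measure at most $(2\varepsilon)^d2^{-kh(\gamma)}$. By Fatou's lemma, (\ref{lf}) holds on a set of measure $O(\varepsilon^d)$ for every $\varepsilon>0$, hence on a null set. \qedp

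With equal rates and levels, the condition is $(1-\alpha)b>h(\gamma)$. With unequal rates, $U=\V$ gives a limit set by the leader alone, and the other sets give limits that involve the followers. These are counterparts, valid for all protocols, of the ceiling and bottleneck effects found for a particular controller in \cite{FB}.

\section{Numerical example}
We evaluate the thresholds for the eight agents of \cite[Section V]{FI}, where
\[
A=\begin{bmatrix}1.1052&0.1105&-0.1&0\\0&1.1052&0&0\\0.1&0&0.25&0.1\\0.1&0.3&0&0.2\end{bmatrix},\qquad B=\begin{bmatrix}0.1052&0.0053\\0&0.1052\\0&0\\0&0\end{bmatrix}.
\]
The unstable eigenvalues are $1.1052$ and approximately $1.0920$, so $h(1)\approx0.2713$. The graph is the undirected cycle $1,2,\dots,8$ with the chords $\{1,3\}$, $\{2,4\}$, $\{2,5\}$, $\{5,7\}$ and $\{6,8\}$.

For this graph $\chi=6/5$. The set $U=\{6,7\}$ has $|\partial U|=2$ and $U^\circ=\{1,2,3,4\}$. The set $U=\{3\}$ has $|\partial U|=3$ and $U^\circ=\{5,6,7,8\}$. Together they give $1\le5(\chi-1)$.

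For the reverse inequality, put weight $1/5$ on the agents $1,2,5,6,8$. Every set $\{i\}\cup\partial\{i\}$ contains at least two of them. Hence $w(U^\circ)\le3/5$, which settles the sets with $|\partial U|\ge3$. The only separating sets of size at most two are $\{1,5\}$ and $\{5,8\}$. Each leaves two components, both of weight at most $2/5$.

Corollary \ref{C1} thus gives the threshold $1-1.2\,h(1)/b$. The table compares it with the bound reported in \cite{FI}, which uses $14$ bits for each of the four state components.
\begin{center}
\begin{tabular}{l|cccc}
Bits per transmission $b$&1&2&4&56\\\hline
Sufficient DoS level in \cite{FI}&--&--&--&0.1048\\
Threshold (\ref{cor}), rounded down&0.674&0.837&0.918&0.994
\end{tabular}
\end{center}
For leader-follower consensus, Theorem \ref{T2} allows the level $0.728$ with one bit. The level reported in \cite{FI} is $0.0169$, with $56$ bits.

\section{Conclusions}
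We have determined exactly when identical stabilizable linear agents can reach average consensus over a known strongly connected broadcast network with acknowledgments, finite data rates and a known DoS budget. With equal data rates and a common attack level, the required rate is less than twice that of a single unstable plant. It remains open how small the delay and the transients can be near the threshold. Other open cases are attacks on individual links without acknowledgments, and budgets that differ among the links leaving one agent.

\appendix
\subsection{Proof of Lemma \ref{Ldos}}
\textbf{i)} Let $t$ and $t'$ be the first and last of $m$ consecutive transmission instants. For a given link, $\Xi(t,t')$ has at most $n_D(t,t')+1$ connected components. A component of length $l$ contains at most $l/\Delta+1$ instants. The number of failures is therefore at most $|\Xi(t,t')|/\Delta+n_D(t,t')+1\le\alpha m+\beta$.

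\textbf{ii)} Let $p=\tau_D/\Delta>1$, $r_1=p/T$ and $r_2=(1-\alpha)p$, so that $1+r_1+r_2=p$. Define
\[
k_q=1+q+\lfloor qr_1\rfloor+\lfloor qr_2\rfloor,\quad m_q=\lfloor(q+1)r_1\rfloor-\lfloor qr_1\rfloor,\quad t_q=k_q\Delta,\quad\tau_q=(m_q+2^{-q-1})\Delta.
\]
Then $|k_q-qp|\le1$. The intervals are disjoint, and the $q$th blocks the instants $k_q,\dots,k_q+m_q$. Exactly $\lfloor qr_2\rfloor$ transmissions succeed before $k_q$. For $k_q\le k<k_{q+1}$, the number of successes up to $k$ is thus at most $(q+1)r_2\le(1-\alpha)(k+1+p)$.

If a time interval of length $l$ contains $\nu$ of the $t_q$, then $(\nu-1)p-2\le l/\Delta$, so $\nu\le3+l/\tau_D$. It meets at most $\nu+1$ consecutive DoS intervals. Their total length is at most $((\nu+1)r_1+2)\Delta\le4\tau_D/T+2\Delta+l/T$. Hence (\ref{fd}) holds. \qedp

\subsection{Proof of Lemma \ref{Llink}}
Let $a_{\max}<1$ be the largest entry of any vector in $\mathcal A$. No link fails more than $M=\lfloor\beta/(1-a_{\max})\rfloor$ times in a row. A bit repeated $M+1$ times therefore reaches every listener.

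\emph{The code.} Agent $i$ cuts its string into packets of $g^2$ bits. Let $t_i=\lceil g^2/b_i\rceil$ and $\Lambda_i=\lceil P\log(|\mathcal Y_i|+1)\rceil+2$. Assign to each possible packet an independent uniform codeword in $\mathcal Y_i^P$. For given values in $t_i$ given positions, the probability that at least $\Lambda_i$ codewords agree with them is at most
\[
\binom{2^{g^2}}{\Lambda_i}2^{-b_it_i\Lambda_i}\le\frac1{\Lambda_i!}<(|\mathcal Y_i|+1)^{-P}.
\]
There are at most $(|\mathcal Y_i|+1)^P$ choices of positions and values. We can therefore fix a code in which any $t_i$ received symbols leave fewer than $\Lambda_i$ candidate packets.

\emph{The rule.} Divide the frame into $g^2$ slots of $g$ instants. Each of the first $g^2-N$ slots consists of a data part and a trailer. In the data parts, agent $i$ sends successive symbols of the codeword of its current packet. At the end of a data part, the acknowledgments show whether every listener has received at least $t_i$ symbols of that codeword. The trailer reports this in one bit. If the answer is yes, it also gives, for each listener, the rank of the packet among that listener's candidates. All listeners then know the packet, and the next slot starts a new one. The trailer is sent by repetition, so a common length $g_0=O(\log g)$ suffices. A packet that is unfinished after these slots is abandoned.

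Let $\sigma_i$ be $g^2$ times the number of completed packets. Each takes at least $t_i$ instants, so $\sigma_i\le b_iP$. In each of the last $N$ slots, every agent sends by repetition the entries of $\sigma$ that it knows. This needs $O(\log g)$ instants per slot, and by strong connectivity all agents learn $\sigma$.

\emph{The count.} For each of the first $g^2-N$ slots, let $\nu_i$ be the smallest number of data symbols that a listener of $i$ receives in it. Apply Assumption \ref{ass} to each of these slots, and let $\bar a$ be the average of the resulting vectors. Over the slots spent on one packet, completed or not, the $\nu_i$ sum to less than $t_i+g$. This is because some listener had fewer than $t_i$ symbols before the last of those slots. Therefore
\[
(\sigma_i/g^2+1)(t_i+g)\ge\sum_{\text{slots}}\nu_i\ge(g^2-N)\big((1-\bar a_i)g-\beta-g_0\big).
\]
It follows that $\sigma_i\ge(1-\bar a_i)b_iP-O(g^2\log g)$, uniformly in the attack. Since $(1-\bar a_i)b_i\ge1-a_{\max}$, this gives (\ref{sig}) for large $g$. \qedp

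\subsection{Proof of Lemma \ref{Lsum}}
We first prove a quantitative form of the cut condition for cooperative data exchange; compare \cite{ACLY} and \cite[Theorem 5]{CW}.

\begin{lemma}\label{Ldis}
In any directed graph with vertex set $\V$ of size $N$, let agent $i$ hold $W_i\ge0$ bits. Let $d_i\ge0$ and $J>N$ be integers such that
\[
(J-N)\,d(\partial U)\ge W(\V\setminus U)+N\log(2J+2)
\]
for every nonempty $U$ with $W(\V\setminus U)>0$. Then some scheme with $J$ rounds, in which agent $i$ broadcasts $d_i$ bits per round, gives every agent all the bits.
\end{lemma}

\emph{Proof.} In each round, agent $i$ multiplies the vector of all bits it holds, original or received, by an independent uniform matrix over $\mathbb F_2$ with $d_i$ rows, and broadcasts the result. By linearity, it suffices to find matrices for which every nonzero input leaves every agent with a nonzero bit.

Fix a nonzero input, and let $U_r$ be the set of agents holding only zeros after round $r$. Then $U_0\supseteq\dots\supseteq U_J$ and $W(\V\setminus U_0)>0$. If $U_r=U_{r-1}\ne\emptyset$, all agents of $\partial U_{r-1}$ broadcast zero in round $r$, although they hold nonzero vectors. Given the past, this has probability $2^{-d(\partial U_{r-1})}$.

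A chain with $U_J\ne\emptyset$ has at least $J-N$ such steps, each at a nonempty subset of $U_0$. Its probability is therefore at most $2^{-W(\V\setminus U_0)}(2J+2)^{-N}$. For a given $U_0$ there are at most $(J+1)^N$ chains and at most $2^{W(\V\setminus U_0)}$ inputs. There are fewer than $2^N$ nonempty sets $U_0$, so the total probability of failure is less than $1$. \qedp

We now prove Lemma \ref{Lsum}. Choose $J$ with $(N/J)(1+\epsilon/2)\le\epsilon/4$, and let $\bar r=N-1+J$. Put $c'=c/(1+\epsilon)$. Since $\Phi(c')\ge m$, there is a feasible $w$ for $c'$ with $w(\V)=m$. Also $c_i'\ge m$ by (\ref{minc}). The numbers $v_i=c_i'-m+w_i$ are nonnegative, and the constraints of (\ref{lp}) become
\begin{equation}\label{cutv}
v(\partial U)\ge w(\V\setminus U).
\end{equation}

Each agent splits the binary expansion of its integer into $N$ segments, the $j$th of length $\lceil w_j\rceil$. Any sum of at most $N$ of the $j$th segments fits into $W_j=\lceil w_j\rceil+\lceil\log N\rceil\le w_j+N$ bits. For each $j$, fix a tree of shortest paths directed towards $j$. An agent at distance $p\ge1$ from $j$ broadcasts, in round $N-p$, the sum of its own $j$th segment and the values sent by its children in that tree. After $N-1$ rounds, agent $j$ knows the sum of all $j$th segments. Agent $i$ has sent $\sum_{j\ne i}W_j\le m-w_i+N^2$ bits.

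The segment sums determine the total sum. We distribute them by Lemma \ref{Ldis}, with $d_i=\lfloor(v_i+\epsilon m/2)/J\rfloor$. By (\ref{cutv}) and the choice of $J$,
\[
(J-N)d(\partial U)\ge(1-N/J)\big(w(\V\setminus U)+\epsilon m/2\big)-NJ\ge W(\V\setminus U)+\epsilon m/4-NJ-N^2.
\]
Thus Lemma \ref{Ldis} applies once $\epsilon m/4\ge NJ+N^2+N\log(2J+2)$, which defines $m_0$. In total, agent $i$ sends at most $c_i'+N^2+\epsilon m/2\le c_i'+\epsilon m\le c_i$ bits. \qedp

\subsection{Proof of Lemma \ref{Lqueue}}
Choose $\epsilon\in(0,1)$ with $(1+\epsilon)s\le(1-\epsilon)\Phi^*$. Take $g$ so large that Lemma \ref{Llink} applies and $m=\lfloor sP\rfloor\ge m_0$. Use the rule of Lemma \ref{Llink} in every frame, and let $\sigma(\ell)$ be its outcome in frame $\ell$. By (\ref{sig}),
\[
\Phi(\sigma(\ell)-\one)\ge(1-\epsilon)P\Phi^*\ge(1+\epsilon)m.
\]
For each of the finitely many possible vectors $\sigma$, fix a scheme from Lemma \ref{Lsum} with $c=\sigma-\one$. The $\ell$th sum is computed with the scheme for $\sigma(\ell-1)$, a vector that all agents know at time $\ell P$.

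Let $\bar\sigma=\max_i\lfloor b_iP\rfloor$, $D_1=0$ and $D_{r+1}=D_r+(D_r+1)\bar\sigma+1$. Agent $i$ puts its round-$r$ message for the $\ell$th sum into a queue at the start of frame $\ell+D_r$. The queue is ordered by increasing $r$, and then by increasing $\ell$. In each frame the queue, padded with zeros, serves as the string of Lemma \ref{Llink}, and the delivered bits are removed. The lengths of all messages depend only on the vectors $\sigma(\cdot)$. Hence the listeners can tell which message each bit belongs to, and we can analyze the queues without reference to their contents.

Fix $i$ and $r$. Call a frame \emph{busy} if bits of rounds $1,\dots,r$ remain in the queue of $i$ at its end. Frame $0$ is not busy. Suppose the frames $\ell_1,\dots,\ell_2$ are busy and frame $\ell_1-1$ is not. All bits delivered by $i$ in these frames belong to rounds $1,\dots,r$ and entered the queue in these frames. They therefore belong to sums with indices from $\ell_0=\max\{1,\ell_1-D_r\}$ to $\ell_2$. This gives
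\[
\sum_{\ell=\ell_1}^{\ell_2}\sigma_i(\ell)\le\sum_{\ell=\ell_0}^{\ell_2}\big(\sigma_i(\ell-1)-1\big)\le\sum_{\ell=\ell_1}^{\ell_2}\sigma_i(\ell)+(D_r+1)\bar\sigma-(\ell_2-\ell_1+1).
\]
So at most $(D_r+1)\bar\sigma$ consecutive frames are busy. In particular, one of the frames $\ell+D_r,\dots,\ell+D_{r+1}-1$ is not busy.

Consequently, all round-$r$ messages for the $\ell$th sum are delivered before frame $\ell+D_{r+1}$ starts. By induction on $r$, every message can be computed when it is due to enter its queue. The last round is complete at time $(\ell+D)P$, with $D=D_{\bar r+1}$. \qedp

\subsection{Proof of Lemma \ref{Lconv}}
We may assume $L>N\xi$. Let $X=(X_i)_i$ be uniform on $E$, let $S=\sum_jX_j$, and let $X_{-i}$ denote the inputs other than $X_i$. Since $H(X)\ge NL-\xi$, we have $H(X_i\mid X_{-i})\ge L-\xi$.

Let $Z=(Z_1,Z_2,\dots)$ be the broadcasts in order, and let $\mathcal I_i$ index those of agent $i$. Define
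\[
p_i=\sum_{t\in\mathcal I_i}H(Z_t\mid Z_{<t}),\qquad w_i=\sum_{t\in\mathcal I_i}I(Z_t;S\mid Z_{<t})\ge0.
\]
For $t\notin\mathcal I_i$, $Z_t$ is a function of $(Z_{<t},X_{-i})$. Also, $(Z,X_{-i})$ determines the output $S$ of any agent other than $i$, and hence determines $X_i$. Therefore
\begin{equation}\label{pi}
p_i\ge\sum_{t\in\mathcal I_i}H(Z_t\mid Z_{<t},X_{-i})=H(Z\mid X_{-i})=H(X_i\mid X_{-i})\ge L-\xi.
\end{equation}
By the chain rule, $H(Z)=\sum_ip_i$ and $w(\V)=I(Z;S)$. Since $H(Z\mid S)\le H(X\mid S)\le(N-1)L$, we obtain
\begin{equation}\label{wv}
L-N\xi\le w(\V)\le H(S).
\end{equation}

Now fix $\emptyset\ne U\subsetneq\V$ and put $\bar U=U\cup\partial U$. Let $O$ consist of the inputs of $U$ and the broadcasts of $\partial U$. By induction on $t$, $O$ determines the broadcasts of $U$, and hence also $S$. Thus
\begin{align*}
|U|L+c(\partial U)&\ge H(O)=H(S)+H(O\mid S)\\
&\ge H(S)+\sum_{i\in\bar U}\sum_{t\in\mathcal I_i}H(Z_t\mid Z_{<t},S)=H(S)+\sum_{i\in\bar U}(p_i-w_i).
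\end{align*}
Inserting (\ref{pi}) and $H(S)\ge w(\V)$ gives
\[
c(\partial U)+N\xi\ge|\partial U|L+w(U^\circ).
\]
By (\ref{wv}), we can scale $w$ down to total weight $L-N\xi$. Since $\partial U\ne\emptyset$, the scaled vector is feasible in (\ref{lp}) for the rates $c+N\xi\one$. \qedp

\begin{thebibliography}{99}
\bibitem{TM} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{NE} G. N. Nair and R. J. Evans, ``Exponential stabilisability of finite-dimensional linear systems with limited data rates,'' \emph{Automatica}, vol. 39, 2003.
\bibitem{DT} C. De Persis and P. Tesi, ``Input-to-state stabilizing control under denial-of-service,'' \emph{IEEE Trans. Autom. Control}, vol. 60, 2015.
\bibitem{FC} S. Feng, A. Cetinkaya, H. Ishii, P. Tesi, and C. De Persis, ``Networked control under DoS attacks: Tradeoffs between resilience and data rate,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
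\bibitem{LFXZ} T. Li, M. Fu, L. Xie, and J.-F. Zhang, ``Distributed consensus with limited communication data rate,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
\bibitem{YX} K. You and L. Xie, ``Network topology and communication data rate for consensusability of discrete-time multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
\bibitem{FI} S. Feng and H. Ishii, ``Dynamic quantized consensus of general linear multi-agent systems under Denial-of-Service attacks,'' arXiv:2004.13815, 2020.
\bibitem{FRIX} S. Feng, M. Ran, H. Ishii, and S. Xu, ``Dynamic quantized consensus under DoS attacks: Towards a tight zooming-out factor,'' arXiv:2306.00279, 2023.
\bibitem{RFLX} M. Ran, S. Feng, J. Li, and L. Xie, ``Quantized consensus under data-rate constraints and DoS attacks: A zooming-in and holding approach,'' \emph{IEEE Trans. Autom. Control}, vol. 68, pp. 5397--5412, 2023.
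\bibitem{LL} N. Lin and Q. Ling, ``Event-triggered quantized consensus of linear multiagent systems under asynchronous denial-of-service attacks,'' \emph{IEEE Trans. Autom. Control}, vol. 70, pp. 697--704, 2025.
\bibitem{FB} S. Feng \emph{et al.}, ``The bottleneck and ceiling effects in quantized tracking control of heterogeneous multi-agent systems under DoS attacks,'' \emph{Automatica}, 2024.
\bibitem{ZS} Y. Zhou and H. Sun, ``On the computation rate of All-Reduce,'' arXiv:2602.22482, 2026.
\bibitem{ACLY} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{Ho} T. Ho \emph{et al.}, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{CW} T. A. Courtade and R. D. Wesel, ``Coded cooperative data exchange in multihop networks,'' arXiv:1203.3445, 2012.
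\bibitem{Ah} R. Ahlswede, ``Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Geb.}, vol. 25, 1973.
\bibitem{AQ} M. Andrews, B. Awerbuch, A. Fern\'andez, T. Leighton, Z. Liu, and J. Kleinberg, ``Universal-stability results and performance bounds for greedy contention-resolution protocols,'' \emph{J. ACM}, vol. 48, 2001.
\bibitem{CN} I. Csisz\'ar and P. Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\end{thebibliography}

\end{document}
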